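# Polynomial degree bounds for the Positivstellensatz with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, for fixed $m$, every infeasible system of $m$ quadratic equations, inequalities and inequations in $n$ real variables has a Positivstellensatz refutation of degree polynomial in $n$. More generally, degree $(2nds)^{C(m)}$ suffices for $s$ constraints that are polynomials of degree at most $d$ in $m$ quadratics. The bound is independent of the coefficients, and requires no compactness or regularity. Explicit examples show that the exponent must grow at least linearly with $m$. The main tools are a quantitative local-global principle for signatures of polynomial matrices, and a description of the image of a quadratic map by a bounded number of adaptively chosen semidefinite relaxations.

**Key words.** Positivstellensatz – degree bounds – quadratic maps – sums of squares – semidefinite programming.

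## 1. Introduction

Parrilo [Par03] showed that Positivstellensatz refutations of a given degree can be found by semidefinite programming. Every infeasible polynomial system is refuted at some level of the resulting hierarchy. He observed that the required degree is often much smaller than the general theory suggests, and called for an explanation. He also singled out quadratic constraints, for which the hierarchy extends the classical S-procedure by allowing nonconstant multipliers.

The standard measure of difficulty of a quadratic system is the number of constraints. When it is fixed, feasibility can be decided in polynomial time [Bar93, GP05]. These algorithms do not produce Positivstellensatz identities, however. The best general bound we know in the literature is a tower of five exponentials in the number of variables [LPR20].

In this paper we prove the counterpart of those algorithmic results for refutations. Suppose that an infeasible system in $n$ variables has $s$ constraints, each a polynomial of degree at most $d$ in the same $m$ quadratics. Our main result (Theorem 6.2) is that it has a refutation of degree at most
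$$(2nds)^{C(m)},$$
where $C(m)$ depends only on $m$. The same bound holds for the multiplier in Hilbert's 17th problem, for nonnegative polynomials of this form. Conversely, $3k+1$ quadratic equations may require degree of order $n^k$, for each fixed $k$.

Two limitations should be stated at the outset. The exponent given by the proof grows rapidly with $m$, and we do not determine the optimal one. Also, the result concerns degree, and does not give semidefinite programs of polynomial size.

Section 2 states the problem and proves the lower bound. Section 3 introduces a seminorm that controls the degree of a certificate, and Section 4 estimates it in fixed dimension. Section 5 describes the image of a quadratic map using a number of parameters independent of $n$. The main theorems are proved in Section 6, followed by a discussion of related work. Section 7 contains applications.

### 1.1. Notation

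A *list* is a finite sequence $G=(g_1,\dots,g_s)$ of nonzero real polynomials. It has *size* at most $\Delta$ if $s\le\Delta$ and all $\deg g_i\le\Delta$. We always take $\Delta\ge2$. We write $\{G>0\}$ for the set where all the $g_i$ are positive, and $g_I=\prod_{i\in I}g_i$.

The set $\operatorname{cone}(G)$ consists of the sums $\sum_I\sigma_Ig_I$ in which each $\sigma_I$ is a sum of squares (SOS). A *relation* for $G$ is an identity $\sum_I\sigma_Ig_I=0$ with the SOS polynomials $\sigma_I$ not all zero. The degree of an identity is the largest degree of its terms, and the degree of a matrix is the largest degree of its entries. "Generic" means outside a proper algebraic subset.

We use the following standard facts [BPR06, Chapters 7, 11 and 14]. Given a list of size at most $\Delta$ in $k$ variables, and with $C$ depending only on $k$:

- It realizes at most $\Delta^C$ sign conditions.
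- A set defined from it by a prenex formula with $k$ variables in total is a union of sign conditions on a list of size at most $\Delta^C$.
- It has an adapted cylindrical decomposition whose cells, at each level, are unions of sign conditions on a list of size at most $\Delta^C$.

## 2. The degree of a refutation

By the Positivstellensatz [Ste74], the system
$$f_j(x)\ge0,\qquad g_k(x)\ne0,\qquad h_l(x)=0\qquad(x\in\mathbb R^n)\tag{2.1}$$
is infeasible if and only if it has a *refutation* $f+g^2+h=0$. Here $f$ is in the cone generated by the $f_j$, $g$ is a product of the $g_k$ with repetitions allowed, and $h$ is in the ideal generated by the $h_l$.

**Problem 2.1.** Let $q_1,\dots,q_m\in\mathbb R[x_1,\dots,x_n]$ have degree at most two. Suppose that (2.1) is infeasible and has $s$ constraints, each of the form $p(q_1,\dots,q_m)$ with $\deg p\le d$, where $n,d,s\ge1$. Bound the degree of a refutation in terms of $n,d,s,m$.

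Over $\mathbb C$, the number of variables is irrelevant for quadratic equations: $m$ of them without a common zero have a Nullstellensatz certificate of degree at most $2^m$ [Jel05]. The real case is different.

**Proposition 2.2.** *Let $k\ge1$ and $\nu\ge2$. There are $3k+1$ quadratic equations in $k(\nu+1)+1$ variables that have no real solution, and for which every refutation has degree at least $2\nu^k$.*

*Proof.* For $1\le i\le k$ take variables $x_{i,1},\dots,x_{i,\nu-1},c_i,e_i$. Put $\ell_i=x_{i,1}$, $\ell_{k+1}=0$ and $x_{i,\nu}=\ell_{i+1}$. With sums over $1\le j<\nu$, impose
$$c_i=\sum_jx_{i,j}^2,\qquad e_i=\ell_ic_i-2\sum_jx_{i,j}x_{i,j+1},\qquad \sum_jx_{i,j+1}^2+\ell_ie_i=0.\tag{2.2}$$
Given the first two equations, the third reads $\sum_j(x_{i,j+1}-\ell_ix_{i,j})^2=0$. Hence $\ell_{i+1}=\ell_i^\nu$, and the origin is the only real solution of (2.2). Adding the equation $v\ell_1=1$ makes the system infeasible.

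For small $t>0$, set $x_{i,j}=t^{j\nu^{i-1}}$ for $j<\nu$, set $v=1/t$, and define $c_i,e_i$ by (2.2). All the equations hold except the third one for $i=k$, whose left side equals $t^{2\nu^k}$. If $a$ is the multiplier of that equation in a refutation, then $|a|\,t^{2\nu^k}\ge1$ along this curve. All coordinates are $O(1/t)$, so $\deg a\ge2\nu^k$. ∎

**Remark 2.3.** The bound persists if $v\ell_1=1$ is replaced by $\ell_1\ge0$, $\ell_1\ne0$, with or without a ball constraint centered at the origin. The same curve shows that the term $g^2=\ell_1^{2e}$ must have $e\ge\nu^k$.

## 3. Signatures and sums of squares

### 3.1. A seminorm

Let $A$ be a real polynomial ring. Define $W(A)$ as the real vector space generated by symbols $[M]$, for symmetric matrices $M$ over $A$, subject to
$$[M\oplus M']=[M]+[M'],\qquad[-M]=-[M],\qquad[S^TMS]=[M]\ \text{ for constant invertible }S.$$
The Kronecker product makes $W(A)$ a commutative algebra. We write $\langle g\rangle$ for the class of a $1\times1$ matrix, so $\langle1\rangle=1$ and $\langle0\rangle=0$. At each real point $z$, the signature defines a homomorphism $\operatorname{sig}_z:W(A)\to\mathbb R$.

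**Definition 3.1.** A *move* is an element $[S^TMS]-[M]$, where $S$ is an $e\times e$ polynomial matrix with $\det S\ne0$. Its *cost* is $e\deg S$. For $\varphi\in W(A)$, let $\|\varphi\|\in[0,\infty]$ be the infimum of $\sum|c_i|\operatorname{cost}(\mu_i)$ over all expressions $\varphi=\sum c_i\mu_i$ as a finite real combination of moves.

If $\|\varphi\|<\infty$, then $\operatorname{sig}_z\varphi=0$ for generic $z$. Adding variables does not increase the seminorm, and invertible linear substitutions preserve it. For an $e\times e$ matrix $N$ we have $\|[N]\varphi\|\le e\|\varphi\|$.

We say that $\psi=\sum c_i\langle g_i\rangle$ has *weight* $\sum|c_i|$ and *degree* $\max\deg g_i$. The number of terms is not restricted. Multiplication by $\psi$ increases the seminorm by a factor of at most its weight. For a list $G$ with $s$ members, put
$$\iota(G)=\prod_{i=1}^s\frac{1+\langle g_i\rangle}{2}=2^{-s}\sum_I\langle g_I\rangle,\qquad c(G)=\|\iota(G)\|.$$
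The element $\iota(G)$ has weight one. Its signature is nonnegative everywhere, equals one on $\{G>0\}$, and vanishes generically outside that set. Clearly
$$c(G,G')\le c(G),\qquad c(G)\le c(G,g)+c(G,-g).\tag{3.1}$$

**Lemma 3.2.** *Let $M_G=\bigotimes_i\operatorname{diag}(1,g_i)$.*

*(a) For $h=\sum_la_l^2g_{I_l}$ there are an integer $r\ge1$ and a matrix $S$, with $\deg S\le\max_l\deg(a_lg_{I_l})$, such that $S^2=hI$ and $S^TMS=hM$ for $M=I_r\otimes M_G$.*

*(b) If $G$ has size at most $\Delta$ and a relation of degree at most $\Delta$, then $c(G)\le\Delta^C$ for an absolute constant $C$.*

*Proof.* The matrix $\begin{pmatrix}0&g_i\\1&0\end{pmatrix}$ has square $g_iI$ and is self-adjoint for $\operatorname{diag}(1,g_i)$. Tensor products give commuting matrices $U_I$, self-adjoint for $M_G$, whose squares are the scalars $g_I$. Choose real symmetric, pairwise anticommuting involutions $\gamma_l$ of some size $r$. Then $S=\sum_la_l\,\gamma_l\otimes U_{I_l}$ is self-adjoint for $M$ and has square $hI$. This proves (a).

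For (b), multiply the relation by a $g_I$ with $\sigma_I\ne0$. This gives $u^2+h=0$ with $u\ne0$ and $h\in\operatorname{cone}(G)$. With $S$ as in (a),
$$2[M]=\big([M]-[S^TMS]\big)+\big([M]-[u^2M]\big).\tag{3.2}$$
The cost is at most $r2^s(\deg S+\deg u)$, and $[M]=r2^s\iota(G)$. ∎

The possibly enormous factor $r2^s$ cancels. This is the reason for allowing real coefficients in Definition 3.1.

### 3.2. The dual problem

Semidefinite duality provides a converse, which loses only a linear factor in the number of variables.

**Lemma 3.3.** *Let $G$ be a list in $n$ variables, and let $K>2n\,c(G)$ be an integer. Then $G$ has a relation with all $\deg\sigma_I\le2K$.*

*Proof.* Let $V_K$ be the space of polynomials of degree at most $K$, and $N_K$ its dimension. Consider the polynomials $\sum_I\sigma_Ig_I$ in which the $\sigma_I$ have positive semidefinite Gram matrices on $V_K$, of total trace one. They form a compact convex set. If it does not contain zero, there is a linear functional $L$ with $L(g_Ip^2)>0$ for all $I$ and all nonzero $p\in V_K$. Extend $L$ arbitrarily to all polynomials.

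For an $e\times e$ matrix $M$, let $\tau[M]$ be $N_K^{-1}$ times the signature of the form $p\mapsto L(p^TMp)$ on $V_K^e$. This defines a linear functional on $W$, and $\tau(\iota(G))=1$.

Consider a move with $\deg S=D$. The map $S:V_{K-D}^e\to V_K^e$ is injective, where $V_{K-D}=0$ if $D>K$. The forms associated with $S^TMS$ and $M$ therefore have isometric restrictions to subspaces of codimension $e(N_K-N_{K-D})$. Restriction changes a signature by at most the codimension. Moreover, for $D\le K$,
$$\frac{N_{K-D}}{N_K}=\prod_{i=1}^n\Big(1-\frac D{K+i}\Big)\ge1-\frac{nD}K.$$
For every $D$, then, the value of $\tau$ on the move is at most $2neD/K$ in absolute value. Hence $1\le2n\,c(G)/K$, a contradiction. ∎

### 3.3. Traces

Call $E=A[y]/J$, where $y$ is a tuple of variables, a *finite algebra* of rank $\nu$ if the following holds. It has an $A$-basis of monomials $b_1,\dots,b_\nu$ in $y$, of degree at most $\nu$, and each polynomial of total degree $D$ reduces to $\sum a_ib_i$ with all $\deg a_i\le D$. The basic example is $A[t]/(p)$, where $p$ is monic in $t$ and its total degree equals its degree in $t$.

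Replacing each entry $a$ of a matrix by the block $(\operatorname{tr}_{E/A}(ab_ib_j))_{ij}$ defines a $W(A)$-linear map
$$\operatorname{Tr}_E:W(A[y])\to W(A).$$
It depends only on the entries modulo $J$. We use three facts.

**(T1)** If $S$ is $e\times e$ and $\det S$ is a unit of $E\otimes\operatorname{Frac}A$, then $\operatorname{Tr}_E([S^TMS]-[M])$ is a move of cost at most $e\nu(\deg S+\nu)$. The congruence is given by the matrix of $S$ acting on $E^e$.

**(T2)** For $\varphi=\sum c_i\langle g_i\rangle$, the number $\operatorname{sig}_z\operatorname{Tr}_E\varphi$ is the sum of $\operatorname{sig}_{(z,y)}\varphi$ over the distinct real zeros $(z,y)$ of $J$ above $z$. This is Hermite's theorem [BPR06, Chapter 4].

**(T3)** A symmetric $e\times e$ matrix of degree at most $\Delta$ can be diagonalized by one move with $\deg S\le e\Delta$. Indeed, after a constant congruence its leading principal minors are nonzero up to its rank, and Cramer's rule gives an orthogonal basis.

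## 4. Real algebra in fixed dimension

In this section the exponents $C$ depend only on an integer $k$, and may change from line to line.

### 4.1. A quantitative local-global principle

By Thom's lemma, distinct real roots of a polynomial cannot give the same signs to all its derivatives. We need one identity that covers all strict sign patterns at once.

**Lemma 4.1.** *Let $p\in A[t]$ be monic in $t$, with degree in $t$ and total degree both equal to $\nu\ge1$. For a new variable $v$, put*
$$\Gamma=\big(p^{(j)}(t)\,p^{(j)}(v)\big)_{1\le j<\nu},\qquad u=\prod_{j=1}^\nu(v-t)^jp^{(j)}(t).$$
*There is an $h\in\operatorname{cone}(\Gamma)$, with terms of degree at most $2\nu^2$, such that $p(v)-p(t)$ divides $u^2+h$.*

*Proof.* Let $\beta^0_0,\dots,\beta^0_\nu$ be the Bernstein coefficients of $\xi\mapsto p(t+\xi(v-t))$. Let $\beta^j_i=\beta^{j-1}_{i+1}-\beta^{j-1}_i$ for $0\le i\le\nu-j$. With $\kappa_j=(\nu-j)!/\nu!$, the extreme differences are
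$$a_j:=\beta_0^j=\kappa_j(v-t)^jp^{(j)}(t),\qquad b_j:=\beta^j_{\nu-j}=\kappa_j(v-t)^jp^{(j)}(v).$$
In particular, $a_jb_j\in\operatorname{cone}(\Gamma)$ for $1\le j<\nu$. Define
$$D_\nu=1,\qquad D_{j-1}=D_ja_j(b_{j-1}-a_{j-1}),\qquad e_i^j=D_ja_j\beta_i^j.$$
Then $e^\nu_0=a_\nu^2$ and $\sum_ie_i^j=D_{j-1}$. Telescoping gives
$$(b_{j-1}-a_{j-1})\beta_i^{j-1}=a_{j-1}\sum_{l\ge i}\beta_l^j+b_{j-1}\sum_{l<i}\beta_l^j,$$
and consequently
$$e_i^{j-1}=a_{j-1}^2\sum_{l\ge i}e_l^j+a_{j-1}b_{j-1}\sum_{l<i}e_l^j.$$
By downward induction, $D_0=\sum_ie_i^1$ lies in $\operatorname{cone}(\Gamma)$, and one of its terms is $a_1^2\cdots a_\nu^2$. Each $a_j$ and $b_j$ has degree at most $\nu$, and $b_0-a_0=p(v)-p(t)$ divides $D_0$. Divide by $\prod\kappa_j^2$. ∎

**Theorem 4.2.** *Let $\varphi\in W(\mathbb R[z_1,\dots,z_k])$ have weight at most $w$ and degree at most $\Delta$. If $\operatorname{sig}_z\varphi=0$ for generic $z$, then $\|\varphi\|\le w\Delta^C$.*

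*Proof.* We use induction on $k$. For $k=0$, $\varphi$ equals its signature. For $k>0$, write $z=(z',y)$, $B=\mathbb R[z',y]$ and $\varphi=\sum c_i\langle g_i\rangle$. The symbol $\approx$ will mean that the difference has seminorm at most $\Delta^C$ per unit of weight of the element being transformed.

Make a generic linear change of variables, remove square factors by moves, and absorb signs in the $c_i$. Each $g_i$ is then squarefree and monic in $y$, with total degree equal to its degree in $y$. Its monic irreducible factors have the same property. For such a polynomial $g$, we write $g(t)=g(z',t)$ and $g'=\partial_tg$. Let $T_g$ denote the trace map of $B[t]/(g(t))$.

*Step 1: reduction to the roots.* Let $\nu=\deg g$, and let $\epsilon_g$ be $1$ for even $\nu$ and $0$ for odd $\nu$. We claim that
$$\langle g(y)\rangle\approx\epsilon_g+T_g\langle(y-t)g'(t)\rangle.\tag{4.1}$$
This is trivial for $\nu=0$. Otherwise, let $\operatorname{res}(a)$ be the coefficient of $t^{\nu-1}$ in the remainder of $a$ modulo $g(t)$. Euler's formula states that $\operatorname{tr}(a)=\operatorname{res}(g'a)$. Multiplication by $g'$ therefore gives a move between the last term of (4.1) and the Hankel matrix
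$$R=\big(\operatorname{res}((y-t)t^{i+j})\big)_{0\le i,j<\nu}.$$

Let $J_\nu$ be the antidiagonal permutation matrix. Then $\det R=g(y)\det J_\nu$. The leading block of size $\nu-1$ is $-J_{\nu-1}(I+Z)$, where $Z$ is nilpotent and $J_{\nu-1}Z$ is symmetric. This block has a polynomial inverse, so it splits off. The polynomial matrix $(I+Z)^{-1/2}$ then transforms it into $-J_{\nu-1}$. Both congruences have determinant one and degree at most $\Delta^C$. Comparing determinants, the remaining entry is $g(y)$. Since $[-J_{\nu-1}]=-\epsilon_g$, this proves (4.1).

By the Chinese remainder theorem, $T_g\langle a\rangle$ differs by one move from $\sum_{p\mid g}T_p\langle a\rangle$, where $p$ runs over the monic irreducible factors. Hence, for a real number $c_0$,
$$\varphi\approx c_0+\sum_pT_p\big(\langle y-t\rangle\psi_p\big),\qquad\psi_p=\sum_{i:\,p\mid g_i}c_i\langle g_i'(t)\rangle.\tag{4.2}$$
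The weights of the $\psi_p$ add up to at most $w\Delta$.

For generic $z'$, the roots of all these $p$ are simple and distinct. The jump of $y\mapsto\operatorname{sig}_{(z',y)}\varphi$ at a real root $\alpha$ of $p$ is $2\operatorname{sig}_{(z',\alpha)}\psi_p$. Therefore
$$\operatorname{sig}_{(z',\alpha)}\psi_p=0.\tag{4.3}$$

*Step 2: the contribution of one factor.* Fix $p$, take $\Gamma$ as in Lemma 4.1, and let $F=B[t,v]/(p(t),p(v))$. We evaluate
$$\Theta=\operatorname{Tr}_F\big(\langle y-t\rangle\,\iota(\Gamma)\,\psi_p(v)\big)$$
in two ways.

Put $p_I=\prod_{j\in I}p^{(j)}$. Expanding $\iota(\Gamma)$ shows that $\Theta$ is the average over $I$ of
$$T_p\langle(y-t)p_I\rangle\cdot T_p\big(\langle p_I\rangle\psi_p\big).$$
The second factor involves only $z'$. By (T2) and (4.3), its generic signature is zero. By (T3) and the induction hypothesis, it is $\approx0$. The first factor is a matrix of size at most $\Delta$. Thus $\Theta\approx0$.

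On the other hand, let $\tilde p=(p(v)-p(t))/(v-t)$ and $E=B[t,v]/(p(t),\tilde p)$. Both $E$ and $F$ are finite algebras, with $E=0$ if $p$ is linear. Over $\operatorname{Frac}B$, the derivatives $p^{(j)}(t)$, $1\le j\le\deg p$, are units modulo the irreducible polynomial $p(t)$. Since $\tilde p\equiv p'(t)$ modulo $v-t$, the element $v-t$ becomes a unit of $E$, and the natural map $F\to B[t]/(p)\times E$ becomes an isomorphism. One move for each term gives
$$\Theta\approx T_p\big(\langle y-t\rangle\,\iota(\Gamma)|_{v=t}\,\psi_p\big)+\operatorname{Tr}_E\big(\langle y-t\rangle\,\iota(\Gamma)\,\psi_p(v)\big).$$

In the first summand, $\iota(\Gamma)|_{v=t}$ is the average of the $\langle p_I^2\rangle$, and (T1) removes these squares.

For the second summand, Lemma 4.1 gives $h=-u^2$ in $E$, with $u$ a unit over $\operatorname{Frac}B$. Take $S$ and $M$ from Lemma 3.2(a). Since $S^2=-u^2I$ in $E$, $\det S$ is also such a unit. Identity (3.2) holds after multiplying by any term $\langle a\rangle$ of $\langle y-t\rangle\psi_p(v)$ and applying $\operatorname{Tr}_E$. Using (T1) and dividing by the size of $M$, we find that the second summand is $\approx0$.

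It follows that $T_p(\langle y-t\rangle\psi_p)\approx0$. By (4.2), $\|\varphi-c_0\|\le w\Delta^C$. Taking generic signatures gives $c_0=0$. ∎

**Corollary 4.3.** *If $\Gamma$ is a list of size at most $\Delta$ in $k$ variables and $\{\Gamma>0\}$ is empty, then $c(\Gamma)\le\Delta^C$.*

### 4.2. Adding variables

We give two rules for introducing new variables. In both, $G$ is a list in an arbitrary number of variables $X$. A *ball constraint* on a tuple $y$ is a polynomial $\rho^2-|y|^2$ with $\rho>0$.

The first rule names the approximate value of a polynomial map.

**Lemma 4.4.** *Let $v$ be a polynomial map in $X$ of degree at most $\Delta$, and let $y$ be a tuple of new variables of the same length.*

*(a) For $\varphi\in W(\mathbb R[X,y])$ and a generic constant vector $\zeta$, we have $\|\varphi|_{y=v+\zeta}\|\le\Delta(1+\|\varphi\|)$.*

*(b) Suppose that the variables $X$ are covered by at most $\Delta$ ball constraints in $G$. Then for every $\varepsilon>0$ and all sufficiently large $\rho$, with an absolute constant $C$,*
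$$c(G)\le\Delta^C\big(1+c(G,\ \varepsilon^2-|y-v|^2,\ \rho^2-|y|^2)\big).$$

*Proof.* For (a), we may assume $\|\varphi\|<\infty$. Choose an expression of cost at most $1+\|\varphi\|$. Its finitely many determinants remain nonzero after the substitution, for generic $\zeta$.

For (b), the ball constraints give $R^2-X_i^2\in\operatorname{cone}(G)$ for some $R$. By induction, $R^{2|\alpha|}-X^{2\alpha}\in\operatorname{cone}(G)$ in degree $2|\alpha|$. Using $\pm2X^\alpha=(1\pm X^\alpha)^2-1-X^{2\alpha}$, we get $\kappa-|v|^2\in\operatorname{cone}(G)$ in degree $O(\Delta)$, for some constant $\kappa$.

Let $a=\rho^2-|v+\zeta|^2$. By the parallelogram identity, $a-1$ lies in the cone of the ball constraints for all large $\rho$ and all $|\zeta|\le1$. Lemma 3.2 and (3.1) give $c(G,-a)\le\Delta^C$, and hence $c(G)\le c(G,a)+\Delta^C$. Now apply (a) with $|\zeta|<\min(1,\varepsilon)$. The substitution turns $\varepsilon^2-|y-v|^2$ into a positive constant, which does not affect $\iota$. ∎

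The second rule introduces a witness for an existential statement about a few of the variables.

**Lemma 4.5.** *Let $z$ be a subtuple of $X$, and let $y^{(1)},y^{(2)}$ be tuples of new variables, with at most $k$ variables in $z,y^{(1)},y^{(2)}$ together. Let $\Gamma_0\subset\mathbb R[z]$ and $\Gamma_j\subset\mathbb R[z,y^{(j)}]$, $j=1,2$, be lists of size at most $\Delta$. Assume that:*

1. *$\Gamma_0$ is a sublist of $G$, and $\{\Gamma_0>0\}$ lies in a compact set $Z$.*
2. *For $j=1,2$, $\Gamma_j$ contains a ball constraint on $y^{(j)}$.*
3. *For every $z\in Z$ there are $j\in\{1,2\}$ and $y^{(j)}$ with $\Gamma_j(z,y^{(j)})>0$.*

*Then $c(G)\le\Delta^C\big(1+c(G,\Gamma_1)+c(G,\Gamma_2)\big)$.*

*Proof.* We may assume that the right side is finite. Fix expressions of $\iota(G,\Gamma_j)$ by moves, of cost at most $1+c(G,\Gamma_j)$. Moves with constant $S$ are zero and are omitted. We drop the superscript from $y^{(j)}$.

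Let $\Pi_j$ be the product of the members of $\Gamma_j$. It is positive on the bounded open set $U_j(z)=\{y:\Gamma_j(z,y)>0\}$ and vanishes on its boundary. By compactness there is an $\eta_0>0$ such that, for each $z\in Z$, some $\Pi_j$ exceeds $\eta_0$ somewhere on $U_j(z)$. Put $N=\Delta^2+2$ and
$$\Phi_j=\Pi_j-\eta\sum_iy_i^N+\zeta\cdot y.$$
Take $\eta>0$ and $\zeta$ so small that $|\Phi_j-\Pi_j|<\eta_0/2$ on the closed ball of assumption 2. Then for each $z\in Z$, some $\Phi_j(z,\cdot)$ has a local maximum in $U_j(z)$.

The derivatives $\partial\Phi_j/\partial y_i$ have leading monomials $y_i^{N-1}$. They therefore define a finite algebra $E_j$ over $\mathbb R[X]$, of rank at most $\Delta^C$. If $\zeta$ is treated as a variable, this algebra is the domain $\mathbb R[X,y]$, and it is free over $\mathbb R[X,\zeta]$. The norm of a nonzero polynomial is thus nonzero, and stays so for generic values of $\zeta$. We may accordingly choose $\zeta$ so that (T1) applies to all the moves fixed above. This gives
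$$\|\iota(G)\operatorname{Tr}_{E_j}\iota(\Gamma_j)\|\le\Delta^C\big(1+c(G,\Gamma_j)\big).\tag{4.4}$$

The element $\psi=\sum_j\operatorname{Tr}_{E_j}\iota(\Gamma_j)$ involves only $z$. By (T2), $\operatorname{sig}_z\psi\ge1$ on $Z$. Also by (T2), the signature of its $j$th summand is constant on the base cells of a cylindrical decomposition adapted to $\Gamma_j$ and $\nabla_y\Phi_j$. Hence $\operatorname{sig}_z\psi$ is determined by the signs of a list $\Lambda\subset\mathbb R[z]$ of size at most $\Delta^C$.

For a realizable strict sign pattern $\epsilon$ of $\Lambda$, let $\nu_\epsilon$ be the corresponding value of $\operatorname{sig}\psi$. Put
$$\chi=\sum_{\epsilon:\ \nu_\epsilon\ge1}\nu_\epsilon^{-1}\,\iota(\epsilon\Lambda).$$
This element has weight and degree at most $\Delta^C$, and $\iota(\Gamma_0)(1-\chi\psi)$ has generic signature zero. By (T3) and Theorem 4.2, the latter has seminorm at most $\Delta^C$. Multiply it by the remaining factors of $\iota(G)$ and use (4.4). ∎

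None of these bounds depends on the radii or on the small perturbation parameters.

## 5. The image of a quadratic map

Let $Q=(q_1,\dots,q_m)$ consist of quadratic *forms* on $\mathbb R^n$, with $m\ge2$ and $q_1=|x|^2$. Write $Q(x,x')$ for the associated symmetric bilinear map. The image $Q(\mathbb R^n)$ is closed.

The semidefinite relaxation of $Q(x)=w$ expresses $w$ as a sum of values $Q(y_a)$. We strengthen it by prescribing the linear functions $Q(y_a,x)$ and solving the relaxation again. It turns out that $2m$ rounds suffice.

**Definition 5.1.** Consider vectors $(y_{ja},t_{ja})\in\mathbb R^n\times\mathbb R$ and $b_{ja}\in\mathbb R^m$, for $1\le j\le2m$ and $1\le a\le m+2$. Define homogeneous quadratic maps $P_j:\mathbb R^{n+1}\to\mathbb R^{m+2}$ and errors $\phi_j$ by
$$P_j(y,t)=\Big(Q(y),\ t^2,\ \sum_{i<j}\sum_a|Q(y_{ia},y)-tb_{ia}|^2\Big),\qquad \phi_j=\Big|\sum_aP_j(y_{ja},t_{ja})-(w,1,0)\Big|^2.$$
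These data form a *$\delta$-chain* for $w$ if $\phi_j<\delta^2$ for all $j$.

**Theorem 5.2.** *Suppose that $w_\nu\to w$, that $\delta_\nu\to0$, and that each $w_\nu$ has a $\delta_\nu$-chain. Then $w\in Q(\mathbb R^n)$.*

*Proof.* The $y_{ja}$ and $t_{ja}$ stay bounded. So do the $b_{ia}$ with $i<2m$, because $\sum_at_{2m,a}^2\to1$. Passing to a limit, we obtain
$$\sum_aQ(y_{ja})=w,\qquad\sum_at_{ja}^2=1,\qquad Q(y_{ia},y_{ja'})=t_{ja'}b_{ia}\quad(i<j).$$
Put $\mu_j=\sum_at_{ja}y_{ja}$ and $d_{ja}=y_{ja}-t_{ja}\mu_j$. Then $w=Q(\mu_j)+\sum_aQ(d_{ja})$. For $i<j$ we also have
$$Q(y_{ia},\mu_j)=b_{ia},\qquad Q(y_{ia},d_{ja'})=0.\tag{5.1}$$
For $1\le l\le m$, let $D_l$ be spanned by $\mu_{2l}-\mu_{2l-1}$ and all the $d_{2l-1,a}$, $d_{2l,a}$. By (5.1), these $m$ spaces are mutually $Q$-orthogonal.

For a unit vector $\lambda\in\mathbb R^m$, let $q_\lambda=\lambda\cdot Q$, with matrix $A_\lambda$. Fix $\eta>0$. We construct a continuous map $x(\lambda)$ on the unit sphere such that
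$$q_\lambda(x(\lambda))<\lambda\cdot w+\eta.\tag{5.2}$$

Let $\Omega$ be the compact set of unit vectors for which $A_\lambda$ has fewer than $m$ negative eigenvalues. For $\lambda\in\Omega$, the form $q_\lambda$ is nonnegative on some $D_l$. Then $q_\lambda(\mu_{2l-1})$ and $q_\lambda(\mu_{2l})$ are at most $\lambda\cdot w$. Since $q_\lambda(\mu_{2l}-\mu_{2l-1})\ge0$, so is $q_\lambda(\mu_{2l-1},\mu_{2l})$. Thus $\Omega$ is covered by the open sets
$$O_l=\{\lambda:\ q_\lambda(\mu_{2l-1})<\lambda\cdot w+\eta,\ \ q_\lambda(\mu_{2l-1},\mu_{2l})<\lambda\cdot w+\eta\}.$$
Take a subordinate partition of unity $\theta_l$ on $\Omega$, and set $x(\lambda)=\sum_l\theta_l(\lambda)\mu_{2l-1}$. By (5.1), $Q(\mu_{2l-1},\mu_{2l'-1})=Q(\mu_{2l-1},\mu_{2l})$ for $l<l'$. Hence (5.2) holds on $\Omega$. By uniform approximation, we may replace $x(\lambda)$ by a polynomial map with the same property.

For $\lambda\notin\Omega$, the negative eigenspace of $A_\lambda$ has dimension at least $m$. Consider the vectors $a$ for which $x(\lambda)+a$ is orthogonal to that space for some unit $\lambda\notin\Omega$. They form a semialgebraic set of dimension at most $(m-1)+(n-m)<n$. After adding a small constant vector, we may assume that $x(\lambda)$ has a nonzero component in the negative eigenspace for every $\lambda\notin\Omega$.

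Now put
$$x_T(\lambda)=\big(I+T(|A_\lambda|-A_\lambda)\big)x(\lambda),\qquad T\ge0,$$
where $|A|=(A^2)^{1/2}$. The value $q_\lambda(x_T(\lambda))$ is continuous in $\lambda$ and nonincreasing in $T$. Off $\Omega$ it tends to $-\infty$. By compactness, some $x_T$ satisfies (5.2) on the whole sphere.

Extend this map continuously to the unit ball. The vector field $Q(x_T(\lambda))-w-\eta\lambda$ points strictly inward on the boundary. By Brouwer's theorem it has a zero. Hence $w$ is within distance $\eta$ of the closed set $Q(\mathbb R^n)$, for every $\eta>0$. ∎

The vectors in a chain can be described by few parameters. Let $H_\lambda$ be the matrix of $\lambda\cdot P_j$, where now $\lambda\in\mathbb R^{m+2}$. Define
$$Y_j(\lambda,\mu,\xi,\kappa)=\kappa\operatorname{adj}(\mu I-H_\lambda)\,(1,\xi,\dots,\xi^n)^T,\qquad\mu,\xi,\kappa\in\mathbb R.$$

**Lemma 5.3.** *The sums $\sum_{a=1}^{m+2}P_j(Y_j(\pi_a))$, with $\pi_a\in\mathbb R^{m+5}$, are dense in the closed convex cone $\mathcal K$ generated by $P_j(\mathbb R^{n+1})$. For every $w$ and $\delta>0$, at least one of the following holds:*

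1. *Some such sum is at distance less than $\delta$ from $(w,1,0)$.*
2. *There is a $\lambda$ with $|\lambda|<1$, $H_\lambda\succ0$ and $\lambda\cdot(w,1,0)<-\delta/2$.*

*Proof.* By Carathéodory's theorem, the sums form the convex cone generated by all the $P_j(Y_j(\pi))$. Let $\lambda$ be nonnegative on this cone, and suppose that $H_\lambda$ has an eigenvalue $\alpha<0$. Choose $\xi$ so that $(1,\xi,\dots,\xi^n)$ is not orthogonal to its eigenspace. As $\mu\to\alpha$, the direction of $Y_j(\lambda,\mu,\xi,1)$ approaches that eigenspace. Then $\lambda\cdot P_j(Y_j)<0$, a contradiction. Thus $H_\lambda\succeq0$, and density follows by separation.

If the first alternative fails, there is a unit vector $\lambda$ with $H_\lambda\succeq0$ and $\lambda\cdot(w,1,0)\le-\delta$. Shrink it slightly, and add a small multiple of the vector representing the form $|y|^2+t^2$. ∎

From now on we substitute $(y_{ja},t_{ja})=Y_j(\pi_{ja})$, successively for $j=1,\dots,2m$. Write $\pi_j=(\pi_{ja})_a$ and $b_j=(b_{ja})_a$. Then $\phi_j$ becomes a polynomial in
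$$w,\ \pi_1,\ b_1,\ \dots,\ \pi_{j-1},\ b_{j-1},\ \pi_j.$$
Altogether there are $O(m^3)$ of these variables, which we call *parameters*. Each round multiplies degrees by $O(n)$, so all degrees are at most $(2n)^{O(m)}$.

**Corollary 5.4.** *A point $w$ lies in $Q(\mathbb R^n)$ if and only if, for every $\delta>0$, there are $\pi,b$ with all $\phi_j<\delta^2$. In particular, $Q(\mathbb R^n)$ is a union of sign conditions on a list of size at most $(2n)^{C(m)}$.*

*Proof.* Sufficiency is Theorem 5.2. If $w=Q(x)$, choose $b_{ja}=Q(y_{ja},x)$ after each round. Then $P_j(x,1)=(w,1,0)$ in every round, and Lemma 5.3 supplies $\pi_j$. The last assertion follows by quantifier elimination. ∎

## 6. Refutations of polynomial degree

Call a quantity *moderate* if it is at most $(2nds)^C$, with $C$ depending only on $m$. We first treat strict inequalities.

**Theorem 6.1.** *Let $q_1,\dots,q_m$ be polynomials of degree at most two in $n$ variables. Let $f_i=p_i(q_1,\dots,q_m)$, $1\le i\le s$, be nonzero, with $\deg p_i\le d$. If the inequalities $f_i>0$ have no common real solution, then $(f_1,\dots,f_s)$ has a relation of degree at most $(2nds)^{C(m)}$.*

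*Proof.* Homogenize the $q_i$ with a variable $x_0$, and add the forms $x_0^2+|x|^2$ and $x_0^2$. The system $x_0^2>0$, $x_0^{2d}f_i(x/x_0)>0$ is infeasible and is of the same type. A relation for it gives one for the $f_i$, on replacing $(x_0,x)$ by $(c,cx)$ for a generic constant $c$. We may therefore assume that $Q$ is as in Section 5.

Fix a large $\rho$. The compact set
$$T=\{w:\ |w|\le\rho,\ \ p_i(w)\ge1/\rho\ \text{ for all }i\}$$
does not meet $Q(\mathbb R^n)$. By Theorem 5.2, there is a $\delta\in(0,1)$ such that no point of $T$ has a $\delta$-chain. Put $\varepsilon=\delta/(8m)$ and
$$G_0=\Big(\rho^2-|x|^2,\ \ \rho^2-|w|^2,\ \ \big(p_i(w)-1/\rho\big)_i,\ \ \varepsilon^2-|w-Q(x)|^2\Big).$$
For $1\le j\le2m$, we obtain $G_j$ from $G_{j-1}$ by appending two pairs of polynomials:

- $\delta^2-\phi_j$, and a ball constraint on $\pi_j$;
- $\varepsilon^2-\sum_a|b_{ja}-Q(y_{ja},x)|^2$, and a ball constraint on $b_j$.

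We claim that the radii can be chosen successively so that
$$c(G_{j-1})\le D\,\big(1+c(G_j)\big),\qquad D\text{ moderate}.\tag{6.1}$$

Let $z$ be the parameters occurring in $G_{j-1}$. Let $\Gamma_0$ be their ball constraints, and $Z$ the product of the closed balls. Let $\Gamma_1$ be the first of the two pairs above. For new variables $\lambda\in\mathbb R^{m+2}$, let $\Gamma_2$ consist of
$$1-|\lambda|^2,\qquad\gamma:=-\delta/2-\lambda\cdot(w,1,0),$$
and the leading principal minors $M_1,\dots,M_{n+1}$ of $H_\lambda$. By Lemma 5.3 and compactness of $Z$, Lemma 4.5 applies once the radius for $\pi_j$ is large enough.

We show that $c(G_{j-1},\Gamma_2)$ is moderate. Write $\lambda=(\lambda',\lambda_0,\lambda'')$ with $\lambda'\in\mathbb R^m$. Put $e=w-Q(x)$, and let $E$ be the last coordinate of $P_j(x,1)$, which is SOS. The following two polynomials lie in $\operatorname{cone}(G_{j-1},\Gamma_2)$:
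$$\varepsilon+\lambda'\cdot e=\frac{(\varepsilon^2-|e|^2)+\varepsilon^2(1-|\lambda'|^2)+|e+\varepsilon\lambda'|^2}{2\varepsilon},$$
$$2m\varepsilon^2-\lambda''E=(2m\varepsilon^2-E)+\tfrac12\big((1-\lambda''^2)+(1-\lambda'')^2\big)E.$$
With $\kappa=\delta/2-\varepsilon-2m\varepsilon^2>0$, we have the identity
$$\kappa+\gamma+(\varepsilon+\lambda'\cdot e)+(2m\varepsilon^2-\lambda''E)+\lambda\cdot P_j(x,1)=0.$$
Completing squares gives $\lambda\cdot P_j(x,1)=\sum_i\ell_i^2/(M_{i-1}M_i)$, where $M_0=1$ and the $\ell_i$ are polynomials of moderate degree. Multiplying the identity by $(M_1\cdots M_{n+1})^2$ therefore yields a relation of moderate degree. By Lemma 3.2, $c(G_{j-1},\Gamma_2)$ is moderate.

Lemma 4.5 now bounds $c(G_{j-1})$ in terms of $c(G_{j-1},\Gamma_1)$. Lemma 4.4(b) appends the second pair. This proves (6.1).

The list $G_{2m}$ contains $\rho^2-|w|^2$, the $p_i(w)-1/\rho$, and all the $\delta^2-\phi_j$. These involve only the $O(m^3)$ parameters, and by the choice of $\delta$ they cannot all be positive. By Corollary 4.3 and (3.1), $c(G_{2m})$ is moderate. After $2m$ applications of (6.1), so is $c(G_0)$.

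Substitute $w=Q(x)+\zeta$, with $\zeta$ generic and $|\zeta|<\min(\varepsilon,1/\rho)$. By Lemmas 4.4(a) and 3.3, the list
$$\Big(1-\frac{|x|^2}{\rho^2},\ \ 1-\frac{|Q(x)+\zeta|^2}{\rho^2},\ \ \big(p_i(Q(x)+\zeta)-1/\rho\big)_i\Big)$$
has a relation with a moderate degree bound that is independent of $\rho$. Normalize its Gram matrices to total trace one, and let $\rho\to\infty$ along a subsequence on which they converge. The limit is a relation for $(1,1,f_1,\dots,f_s)$, and hence for $(f_1,\dots,f_s)$. ∎

A relation may vanish term by term on a hypersurface, so it is not yet a refutation. Removing this defect gives our answer to Problem 2.1.

**Theorem 6.2.** *For every $m$ there is a constant $C(m)$ with the following property. Let $q_1,\dots,q_m\in\mathbb R[x_1,\dots,x_n]$ have degree at most two. Suppose that the system (2.1) is infeasible and has $s$ constraints, each a polynomial of degree at most $d$ in $q_1,\dots,q_m$. Then it has a refutation $f+g^2+h=0$ of degree at most $(2nds)^{C(m)}$.*

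*Proof.* Suppose first that there are only inequalities $f_j\ge0$. We show that $-1$ lies in their cone, in moderate degree.

*Passing to strict inequalities.* Put $\omega=1+|x|^2$, and for $R\ge1$ let
$$e(R)=\min_{\omega(x)\le R}\ \max_j\,(-f_j(x))>0.$$
Apply Corollary 5.4 to the homogenized map of the previous proof, and restrict to $x_0^2=1$. This defines the graph of $e$ by a formula whose number of variables depends only on $m$, with a list of moderate size. The graph has empty interior. By quantifier elimination, it lies on a plane curve $\sum_ia_i(R)e^i=0$ of moderate degree $N\ge1$.

Dividing by a power of $e$, we may assume $a_0\ne0$. Cauchy's root bound then gives $e(R)\ge cR^{-N}$ for large $R$, with $c>0$. Since $e$ is positive and nonincreasing, this holds for all $R\ge1$ after decreasing $c$.

The nonzero polynomials $F_j=\omega^Nf_j+c$ are therefore never all positive. Apply Theorem 6.1 to them, with $|x|^2$ as an additional quadratic. Multiplying the relation by a suitable $F_I$, we obtain
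$$-u^2\in\operatorname{cone}(F_1,\dots,F_s),\qquad u\ne0,\tag{6.2}$$
in moderate degree.

*Removing $u$.* Let $\mathcal C$ be the cone generated by the $f_j$ in $\mathbb R[x,1/\omega]$. Take a moderate integer $M\ge1$ with $M\ge\deg F_j$ for all $j$. For $a\in\mathbb R^n$, the difference $F_j(x+a\omega^{-M})-F_j(x)$ is a linear combination of functions $x^\beta/\omega^r$ with $|\beta|\le r\le M^2$. Its coefficients tend to zero with $a$. For such $\beta$ and $r$, the polynomial
$$\omega^r\pm x^\beta=\Big(\omega^r-\frac{1+x^{2\beta}}2\Big)+\frac{(1\pm x^\beta)^2}2$$
is SOS. The constant $c$ in $F_j$ thus absorbs the difference, and $F_j(x+a\omega^{-M})\in\mathcal C$ for all small $a$. Substituting in (6.2) gives
$$-u(x+a\omega^{-M})^2\in\mathcal C$$
for all small $a$. The numerators and the power of $\omega$ in the denominator have moderate degree, uniformly in $a$.

The property $-b^2\in\mathcal C$ is preserved by real linear combinations, with no increase in these degree bounds, because
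$$-(b+b')^2=-2b^2-2b'^2+(b-b')^2.$$
By interpolation in $a$, it therefore holds for every Taylor coefficient $b=\omega^{-M|\alpha|}\partial^\alpha u/\alpha!$. Choose $\alpha$ so that $\partial^\alpha u$ is a nonzero constant. Clearing denominators, $-\omega^r$ lies in the polynomial cone of the $f_j$, in moderate degree, for some moderate $r$. Since $\omega^r-1$ is SOS, so does $-1$.

*The general case.* Let $g_*=\prod_kg_k$. If $g_*$ is the zero polynomial, then $g_*^2=0$ is a refutation. Otherwise, replace the inequations by $vg_*-1=0$, with a new variable $v$ that is also counted among the quadratics. Replace each equation by two opposite inequalities.

The case already treated gives an identity of moderate degree
$$1+f+h+(vg_*-1)a=0$$
in $\mathbb R[x,v]$, with $f$ in the cone of the $f_j$ and $h$ in the ideal of the $h_l$. Set $v=1/g_*$ and multiply by a moderate even power of $g_*$. ∎

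### 6.1. Interpretation and related work

The proof treats a hypothetical solution $x$ as an oracle. In each round it asks for the values of a few linear functions of $x$, and then either refutes the answers by convex duality or moves to a new relaxed solution. Theorem 5.2 bounds the number of rounds. Section 4 converts each round into algebra at polynomial cost. Quantifiers are only ever eliminated in the space of parameters.

Rules for introducing witnesses into certificates go back to Lombardi's *weak existence*. They are central in [LPR20], together with Hermite forms and Thom encodings. Lemma 4.1 plays the role of the generalized Taylor formulas used there. The difference here is that costs are attached to congruences and are normalized by averaging, and sums of squares are recovered only at the end, by Lemma 3.3.

Theorem 4.2 is a quantitative form of Pfister's local-global principle. Formula (4.1) is an explicit instance of the reciprocity of Milnor and Scharlau for a rational function field; see [Lam05]. The dimension count in Lemma 3.3 is a Følner argument, of the kind used for the rank metric in [EG21]. Dimension counts combined with convex duality give sharp bounds on curves in [BSV19].

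Studying a quadratic map through the index of $\lambda\cdot Q$ is Agrachev's method [AL12]. Expressing $n$ coordinates through a bounded number of multipliers is the basic device of [Bar93, GP05]. Proposition 2.2 adapts the chain of repeated powers behind the exponential lower bound of [GV02], packing many links into three equations. Bounds for other Positivstellensätze, such as those in [HVZ26], depend on compactness and on a positivity margin, and so do not apply to Problem 2.1.

## 7. Applications

### 7.1. Quadratic programming

The sets considered in [Par03, Section 7.4] are defined by $x^TA_ix\ge0$, $1\le i\le m$, and $|x|^2=1$. By Theorem 6.2, if such a set is empty, this is certified in degree at most $(2n)^{C(m)}$.

The theorem also certifies exact optimal values. Let $\gamma=\inf\{q_0:\ q_1\ge0,\dots,q_m\ge0\}$ be finite, with all the $q_i$ quadratic. The constraints together with $\gamma-q_0\ge0$ and $\gamma-q_0\ne0$ are infeasible. They can be refuted in degree at most $(2n)^{C(m)}$, whether or not the infimum is attained. For $m=2$ this includes minimization over two ellipsoids. Minimizing $-\ell_1$ subject to (2.2) shows, by Remark 2.3, that the exponent here must also grow at least linearly with $m$.

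### 7.2. Hilbert's 17th problem

**Corollary 7.1.** *Let $F=p(q_1,\dots,q_m)$ be nonnegative on $\mathbb R^n$, where $\deg q_i\le2$ and $\deg p\le d$. There is a nonzero SOS polynomial $\sigma$ of degree at most $(2nd)^{C(m)}$ such that $\sigma F$ is SOS.*

*Proof.* We may assume $F\ne0$. Theorem 6.1, applied to $-F$, gives $\sigma_0-\sigma F=0$ with $\sigma_0,\sigma$ not both zero. Hence $\sigma\ne0$. ∎

### 7.3. Problems with a few nonlinear parameters

In robustness analysis, the quadratics often depend on a small number of uncertain parameters.

**Corollary 7.2.** *Let $a_1,\dots,a_m$ be polynomials of degree at most two in $x\in\mathbb R^n$ and at most $d$ in $\theta\in\mathbb R^k$. Consider $s$ constraints that are polynomials of degree at most $d$ in $\theta,a_1,\dots,a_m$, together with any finite number of equations that are affine in $x$ and of degree at most $d$ in $\theta$. If this system is infeasible, it has a refutation of degree at most $(2nds)^{C(m,k)}$.*

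*Proof.* Replace the affine equations by the sum of their squares, doubling $d$ and adding one $a_i$. Put $\xi_0=(1,x)$, and introduce vectors of variables $\xi_\alpha$ for $0<|\alpha|\le d$, subject to
$$\sum_{i=1}^k\sum_{|\alpha|<d}|\xi_{\alpha+e_i}-\theta_i\xi_\alpha|^2=0.$$
This equation forces $\xi_\alpha=\theta^\alpha\xi_0$. It is a polynomial in $\theta$ and $3k$ quadratics, and each $a_i$ can be rewritten as a quadratic in the $\xi_\alpha$. There are at most $(n+1)(d+1)^k+k$ variables. Apply Theorem 6.2, and substitute $\xi_\alpha=\theta^\alpha\xi_0$ in the refutation. ∎
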